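# Sharp Regret Rates and Audited Exploration for Ethical Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ethical Thompson Sampling (TS), introduced by Rombach, Li, and Liberali (2026), learns a fair product mix after dividing each segment's click rates by that segment's best click rate. Its convergence theorem assumes sufficient exploration and gives no rate. In the same model, with stationary Bernoulli clicks, independent arrivals, and Beta priors, we prove that the exploration assumption always holds and that expected ethical regret is $O(T/\sqrt{\log T})$. With at least two segments and three products, this nearly linear rate is exact: egalitarian TS has it on an open set of instances, and utilitarian TS has it in the worst case.

We then propose *audited TS*, which sets its exploration probability with one additional posterior draw. For every concave power mean welfare and almost every click rate matrix, its regret is $O(\log T)$, $O(\sqrt T)$, or $O(T^{2/3})$, according to an explicit classification and with instance-dependent constants. No policy improves these orders on a set of positive measure. When the optimal mix is a single product, this lower bound is restricted to policies whose regret is polynomially sublinear almost everywhere.

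**Keywords:** Multiarmed Bandits; Thompson Sampling; Ethical Regret; Social Welfare; Instance Optimality.

## 1 Introduction

A firm that shows one product mix to several consumer segments must decide how to compare their gains. Raw click rates are a poor basis, because some segments click more on everything. Rombach, Li, and Liberali (2026), henceforth RLL, measure each segment's utility as a fraction of its best attainable click rate. Their ethical TS draws click rates from a posterior, scales them in this way, and maximizes utilitarian, proportional, or egalitarian welfare.

Suppose that one group of readers on a news site most prefers a specialist article that other readers ignore. A fair front page may omit this article. Its click rate nevertheless sets the scale of the group's utility, and so determines how the other articles should be mixed. TS has little reason to display an article that it knows to be outside the fair mix. It can therefore identify the right articles and keep showing them in the wrong proportions.

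RLL's main theorem establishes convergence to the fair mix *assuming* that every segment-product pair is observed infinitely often. Their regret bound depends on an estimation error whose rate is left open. We ask whether the assumption is needed, how fast ethical TS learns, and how fast any policy can learn. Our three contributions are all in RLL's stationary model.

First, we remove the assumption and obtain expected regret $O(T/\sqrt{\log T})$ on every instance (Theorem 1).

Second, we show that this rate is exact when there are at least three products (Theorem 2). Egalitarian TS has regret $\Theta(T/\sqrt{\log T})$ at every point of an open set of instances, and utilitarian TS has this order in the worst case. The exploration floor $t^{-1/2}$ suggested by RLL still leaves egalitarian regret of at least order $T^{3/4}$ on that open set.

Third, we repair the algorithm. Audited TS evaluates its proposed allocation under a second posterior draw and explores with probability equal to the welfare shortfall it finds. It has no tuning parameter and does not use the horizon. For every concave power mean and almost every instance, it attains the optimal order of regret in $T$, with no extra logarithmic factor (Theorem 3). Theorem 4 gives the matching lower bounds, with the restriction on competing policies that is needed when the optimal mix is a single product.

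Section 2 discusses earlier work. Sections 3 and 4 define the static problem and the policies, and Section 5 states the results. Section 6 classifies RLL's two data sets, and Section 7 concludes. All proofs are in Web Appendix A.

## 2 Literature Review

Our results draw on three lines of research.

### 2.1 Social Welfare in Bandits

Hossain et al. (2021) and Jones et al. (2023) obtain $\widetilde O(\sqrt T)$ regret for the product of agents' utilities, and Zhang et al. (2024) determine the worst case exponent for the geometric mean. Pardeshi et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for monotone, concave, Lipschitz welfare in a related allocation model. In these problems, the welfare of an allocation depends only on the arms it uses. Scaling by the best arm removes this property, and we show that $\sqrt T$ regret then becomes impossible on an open set of egalitarian instances.

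### 2.2 Unknown Reference Points

Maximin allocation of scaled utilities follows the bargaining idea of Kalai and Smorodinsky (1975). Apart from RLL, two learning papers are closest to ours. Manupriya et al. (2025) promise each agent a given fraction of its best reward, and bound the worst case cumulative violation between $\Omega(\sqrt T)$ and $\widetilde O(T^{3/4})$. Ahmed and Ghasemi (2026) score arms against each user's Condorcet winner in a dueling bandit and establish a worst case rate of $T^{2/3}$ up to logarithms.

The exponent $2/3$ is the familiar price of buying information with costly actions in partial monitoring (Bartók et al. 2014), and our lower bounds use that mechanism. Our contribution is to identify, for almost every instance and every concave power mean, what this information costs, and to give one policy that pays that order.

### 2.3 Exploration under Thompson Sampling

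Classical TS displays inferior arms only logarithmically often (Agrawal and Goyal 2012; Fan and Glynn 2022). Such sparse exploration is known to harm identification and estimation (Russo 2016; Simchi-Levi and Wang 2023). We show that under scaled utilities it harms regret itself.

We take from Agrawal and Goyal (2012) the idea of bounding waiting times by reciprocal posterior probabilities. Kher et al. (2026) extend it, through a large deviation comparison, to arms with several parameters. Additional posterior draws have been used to guide exploration by Russo (2016), Urteaga and Wiggins (2017), and Baek and Farias (2020), and Tokic (2010) adapts an exploration probability to observed value errors. We know of no earlier analysis of the audit rule used here.

## 3 Ethical Allocation under Full Information

### 3.1 Allocation Setting

We use RLL's model. There are $K\ge2$ segments with shares $\pi_k>0$ and $A\ge2$ products. A *cell* is a pair $i=(k,a)$, and $P=\{p_i\}\in(0,1)^{K\times A}$ is the click rate matrix. For any such matrix $Q$, put
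$$M_k(Q)=\max_a q_{ka},\qquad V(Q)=\{q_{ka}/M_k(Q)\},$$
and let $v(a)$ denote column $a$ of $V$. An allocation is a vector $\psi$ in the simplex $\Delta_A$. We write $\psi(S)=\sum_{a\in S}\psi_a$ and use $\|\cdot\|$ for the $\ell_1$ norm.

For $\rho\in[-\infty,1]$, let $W_\rho(u)=(K^{-1}\sum_ku_k^\rho)^{1/\rho}$, with the usual limits at $0$ and $-\infty$. The cases $\rho=1,0,-\infty$ are the utilitarian, proportional, and egalitarian principles. The *welfare gap* of $\psi$ is
$$r(\psi;Q)=\max_{\phi\in\Delta_A}W_\rho(V(Q)\phi)-W_\rho(V(Q)\psi)\in[0,1].$$

RLL report utilitarian and proportional regret using the sum and the product of utilities. The gap in the sum is $Kr$. The gap in the product lies between $K^{1-K}r$ and $Kr$, because mixing the segments' best products equally gives welfare at least $1/K$. All orders in $T$ are therefore the same under both conventions.

### 3.2 Regular Instances and Hidden Favorites

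The next definition excludes ties and degenerate optima. Lemma 1 shows that it excludes only a null set.

**Definition 1 (Regular Instance).** The matrix $P$, with $V=V(P)$, is *regular* if each segment has a unique favorite product $f(k)$ and one of the following holds.

1. All favorites coincide. Then $S$ consists of this product.
2. We have $\rho>-\infty$, and there is an optimal $\psi^*$ with support $S$ such that the columns $v(a)$, $a\in S$, are affinely independent and $\lambda=\nabla W_\rho(V\psi^*)$ satisfies $\lambda\cdot v(a)<\lambda\cdot V\psi^*$ for $a\notin S$. If $|S|\ge2$, we also require that $\rho<1$ and that no row of $P$ is constant on $S$. Here $B$ denotes the set of all segments.
3. We have $\rho=-\infty$, and there are $\psi^*\in\Delta_A$ with support $S$, $\lambda\in\Delta_K$ with support $B$, and a number $z$ with the following properties. The submatrix $V_{B,S}$ is square and invertible; $(V\psi^*)_k\ge z$ with equality exactly on $B$; and $\lambda\cdot v(a)\le z$ with equality exactly on $S$.

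For a regular instance with $|S|\ge2$ and $\rho\ne0$, the set of *hidden favorites* is
$$H=\{(k,f(k)):k\in B,\ f(k)\notin S\}.$$
In all other cases $H=\emptyset$. Hidden favorites affect the optimal allocation, but following that allocation never reveals them. Table 1 assigns a rate $\Lambda_P(T)$ to each regular instance.

**Table 1: The Rate $\Lambda_P(T)$**

| Optimal allocation | $-\infty<\rho\le1$ | $\rho=-\infty$ |
|---|---|---|
| Single product | $\log T$ | $\log T$ |
| Mixture, $H=\emptyset$ | $\log T$ | $\sqrt T$ |
| Mixture, $H\ne\emptyset$ | $\sqrt T$ | $T^{2/3}$ |

## 4 Bandit Model and Audited Exploration

We maintain RLL's first assumption throughout.

**Assumption 1 (Stationary Environment).** Arriving segments $k_t$ are independent with distribution $\pi$. Displaying product $a$ to segment $k$ produces an independent Bernoulli$(p_{ka})$ click.

A *policy* chooses $\psi_t\in\Delta_A$ using past segments, products, and clicks, together with private randomness. It displays $a_t\sim\psi_t$ without using $k_t$. Its expected ethical regret is
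$$R_T(P)=\mathbb E_P\sum_{t=1}^Tr(\psi_t;P).$$
Let $N_i(t)$ count observations of cell $i$, and $N_a(t)$ displays of product $a$, before period $t$.

Fix independent Beta priors for the cells, and let $\Pi_t$ be the posterior at the start of period $t$. We study policies of the following form.

1. Draw $Q_t$ and $Q_t'$ independently from $\Pi_t$.
2. Let $\widetilde\psi_t$ be any measurable maximizer of $W_\rho(V(Q_t)\psi)$.
3. Use $\psi_t=(1-\varepsilon_t)\widetilde\psi_t+\varepsilon_t(1/A,\dots,1/A)$.

We consider three kinds of *floor* $\varepsilon_t$. *Plain TS*, the algorithm of RLL, has $\varepsilon_t=0$. A *deterministic floor* is a fixed sequence in $[0,1]$. *Audited TS* uses
$$\varepsilon_t=r(\widetilde\psi_t;Q_t').$$
The audit requires one more solution of the static problem. It does not use $k_t$, so it preserves RLL's separation between learning and allocation.

## 5 Theoretical Analyses

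Below, $c$ and $C$ are positive constants that may change between occurrences. They may depend on $K,A,\pi,\rho$, the priors, and the parameters $\eta,\delta$ introduced below. In statements about a regular instance, they may also depend on that instance. They never depend on $t$ or $T$. We take $T\ge3$, and set $s=2$ for finite $\rho$ and $s=1$ for $\rho=-\infty$.

### 5.1 Welfare Geometry and Posterior Estimates

For $\delta>0$, let $I_i=[p_i-\delta,p_i+\delta]$ and $O=\prod_iI_i$. For regular $P$, let $J$ be empty if $|S|=1$. Otherwise let $J$ consist of $H$ and all cells in the columns of $S$.

**Lemma 1 (Geometry of Regular Instances).** *For each $\rho$, the regular matrices form an open set of full Lebesgue measure. Let $P$ be regular and $\delta$ sufficiently small. Every $Q\in O$ is regular with the same $S$ and $H$, and has a unique optimal allocation $\psi(Q)$, which is smooth in $Q$. Uniformly over $\psi\in\Delta_A$ and $Q,Q'\in O$,*
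$$r(\psi;Q)\asymp\|\psi-\psi(Q)\|^s+\psi(S^c),\tag{1}$$
$$r(\psi;Q)\le C\,r(\psi;Q')+C\sum_{i\in J}|q_i-q_i'|^s.\tag{2}$$
*Call a cell $i$ sensitive if $|\partial\psi_a(Q)/\partial q_i|\ge c$ on $O$ for some $a$. Every cell of $H$ is sensitive. If $|S|\ge2$, at least one cell is sensitive.*

The proof is in Web Appendix A.1.

For the next lemma, generate in advance an independent click sequence for each cell, and reveal its entries as the cell is observed. We call these sequences the *click table*. Let $X_{i,n}$ be the sum of the first $n$ entries for cell $i$, let $\Pi_{i,n}$ be the resulting posterior, and put
$$g_{i,n}=1+\frac{|X_{i,n}-np_i|}{\sqrt{n+1}},\qquad Z=\prod_i\sup_{n\ge0}\frac1{\Pi_{i,n}(I_i)}.$$
Under every policy, $\Pi_t(O)\ge1/Z$ for all $t$.

**Lemma 2 (Posterior Estimates).** *Let $P\in[\eta,1-\eta]^{K\times A}$ and $0<\delta\le\eta/2$.*

1. *We have $\int(q-p_i)^2\,d\Pi_{i,n}\le Cg_{i,n}^2/(n+1)$. Each moment of $g_{i,n}$ is bounded uniformly in $n$, and $\mathbb E\sup_{n\ge m}g_{i,n}^2/(n+1)\le C/m$ for $m\ge1$.*
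2. *We have $\mathbb E\,\Pi_{i,n}(I_i^c)\le Ce^{-cn}$.*
3. *The density of $\Pi_{i,n}(\cdot\mid I_i)$ is at most $Cg_{i,n}\sqrt{n+1}$.*
4. *For some $\gamma=\gamma(\eta,\delta)>0$, we have $\mathbb EZ^{1+\gamma}\le C$. Consequently $\mathbb E[Zg_{i,n}^4]\le C$.*

The proof is in Web Appendix A.2. Item 4 takes the place of an exploration assumption. It controls, over all periods at once, how far unlucky clicks can push the posterior from the truth.

### 5.2 Sharp Guarantees for Ethical Thompson Sampling

**Theorem 1 (Convergence without an Exploration Assumption).** *Let $\rho\in[-\infty,1]$, $\eta>0$, and $P\in[\eta,1-\eta]^{K\times A}$. Under each policy defined by steps 1–3 of Section 4, $N_i(t)\to\infty$ almost surely for every cell. For $t\ge3$,*
$$\Pr\Big(\min_iN_i(t)<c\log t\Big)\le Ct^{-c},\qquad \mathbb E\|Q_t-P\|_\infty+\mathbb E\,r(\widetilde\psi_t;P)\le\frac C{\sqrt{\log t}}.$$
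*The distance from $\widetilde\psi_t$ to the optimal set tends to zero in probability, and plain TS satisfies*
$$R_T(P)\le\frac{CT}{\sqrt{\log T}}.$$

Web Appendix A.4 gives the proof. Every matrix in the model is covered for some $\eta$, and regularity is not required. RLL's Assumption 2 can therefore be deleted from their Theorem 1, their Corollary 1, and their convergence result for the dynamic price of fairness. The next theorem shows that the rate cannot be improved.

**Theorem 2 (Sharpness for Plain TS).** *Plain TS has the following properties.*

1. *If $\rho=-\infty$ and $A\ge3$, there is a nonempty open set of matrices at each of which $R_T(P)=\Theta(T/\sqrt{\log T})$. At the same matrices, adding the floor $\varepsilon_t=t^{-1/2}$ gives $R_T(P)=\Omega(T^{3/4})$.*
2. *If $\rho=1$ and $A\ge3$, the supremum of $R_T(P)$ over $[0.05,0.95]^{K\times A}$ is $\Theta(T/\sqrt{\log T})$. For every $\beta<1$, some fixed $P$ has $\limsup_TR_T(P)/T^\beta=\infty$.*
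3. *If $\rho=0$, then $R_T(P)=O(\log T)$ at every regular $P$.*

Web Appendix A.6 gives the proof. Proportional TS escapes because its allocation does not depend on the scales $M_k$.

RLL observe that their bound is $O(\sqrt T)$ if every cell receives a positive share of exposure. By (1) and Theorem 1, plain TS violates that condition at every regular instance with a product outside $S$. Since $|S|\le K$, this includes almost every instance with more products than segments.

### 5.3 Optimal Rates under Audited Exploration

**Theorem 3 (Regret of Audited TS).** *For every $\rho\in[-\infty,1]$ and every regular $P$, audited TS satisfies*
$$R_T(P)\le C\Lambda_P(T)\qquad\text{for all }T\ge3.$$

The proof is in Web Appendix A.7. As intuition, a hidden favorite observed $n$ times causes a welfare gap of order $n^{-s/2}$. The audit explores at that rate, so $n$ grows like $t^{2/(s+2)}$. This equates the cost of exploration with the loss from an inaccurate scale.

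**Theorem 4 (Matching Lower Bounds).** *Fix $\rho\in[-\infty,1]$ and any policy.*

1. *For every regular $P$ with $|S|\ge2$ and every neighborhood $\mathcal N$ of $P$,*
$$\liminf_{T\to\infty}\ \sup_{Q\in\mathcal N}\frac{R_T(Q)}{\Lambda_P(T)}>0.$$
*Moreover, $\limsup_TR_T(P)/\Lambda_P(T)>0$ for almost every such $P$.*
2. *Suppose that for almost every $Q$ there is $\beta<1$ with $R_T(Q)=O(T^\beta)$. Then $\liminf_TR_T(P)/\log T>0$ for almost every regular $P$ with $|S|=1$.*

The proof is in Web Appendix A.8. Both qualifications are needed. A constant allocation has zero regret wherever it is optimal, and a single product is optimal on an open set. Audited TS satisfies the condition in Item 2 by Theorem 3.

### 5.4 Finite Sample Ethical Regret

The constant in Theorem 3 depends on the instance. Conventional forced exploration gives a complementary guarantee with absolute constants.

**Proposition 1 (Worst Case Regret).** *Let $\rho\in\{1,-\infty\}$, $A\ge3$, $\ell=\log(KA)$, and $0<\mu\le\min_k\pi_k/2$. Let $\mathcal P_\mu$ be the set of matrices with $\pi_kM_k(P)\ge\mu$ for all $k$. There are absolute constants $c_0,C_0>0$ such that:*

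1. *With uniform priors and $\varepsilon_t=\min\{1,(A\ell/(\mu t))^{1/3}\}$,*
$$\sup_{P\in\mathcal P_\mu}R_T(P)\le C_0(A\ell/\mu)^{1/3}T^{2/3}.$$
2. *If $T\ge A/\mu$ and $\rho=-\infty$, every policy has $\sup_{P\in\mathcal P_\mu}R_T(P)\ge c_0(A/\mu)^{1/3}T^{2/3}$. For $\rho=1$, the same holds with $c_0/K$ in place of $c_0$.*

The proof is in Web Appendix A.9. Small segments and rare clicks thus enter the worst case through their product $\pi_kM_k$.

## 6 Data Applications

We apply Definition 1 to the egalitarian problems in RLL's Tables W10 and W11. The calculations use their rounded utilities, with zero entries replaced by small positive numbers.

In the Yahoo data, the optimal allocation mixes articles 109703 and 109708. The dual weights are $\lambda\approx(0.636,0,0.364)$, and $z\approx0.832$. The majority's favorite, article 109692, is the best product outside the support, with $\lambda\cdot v(a)\approx0.825$. It is a hidden favorite.

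In the ZOZO data, the optimal allocation mixes items 22, 48, and 60, with $\lambda\approx(0.37,0.11,0.52)$ and $z\approx0.61$. No other item scores above $0.58$. The intermediate segment's favorite, item 43, is hidden.

Both problems therefore belong to the $T^{2/3}$ class, and no policy has egalitarian regret $O(\sqrt T)$ throughout a neighborhood of either matrix. We do not claim that these matrices lie in the open set of Theorem 2.

## 7 Conclusion

Ethical TS explores enough to converge, but its utilitarian and egalitarian versions can have nearly linear regret because they learn utility scales slowly. One additional posterior draw restores the optimal order at almost every instance, in the sense of Theorem 4, for every concave power mean.

The analysis has limitations. The constants in Theorems 1–3 may be exponential in $KA$, and we have not tested audited TS at practical horizons. We do not classify irregular instances, and we do not prove that audited TS attains the uniform bound of Proposition 1. Obtaining both guarantees with one equally simple rule is a natural next question.

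## Web Appendix A: Proofs

### A.1 Proof of Lemma 1

**Local growth.** Write $V=V(Q)$, $h=\psi-\psi(Q)$, and $o=\psi(S^c)$. For small $\delta$, favorites are constant on $O$, the map $Q\mapsto V$ is smooth, and utilities are bounded away from zero. In particular, $r(\cdot;Q)$ is uniformly Lipschitz.

Suppose first that all favorites coincide, or that $\rho$ is finite and $|S|=1$. In the first case, $W_\rho\le W_1$ gives $r\ge co$. In the second, the strict inequalities of Definition 1 persist on $O$, and concavity gives $r\ge co$. Since $\|h\|=2o$, (1) follows.

Next let $\rho<1$ be finite and $|S|\ge2$. Put $\Phi(u)=\sum_ku_k^\rho/\rho$, or $\sum_k\log u_k$ if $\rho=0$. Welfare is a smooth function of $\Phi$ with positive derivative, so their gaps are comparable. The Hessian of $-\Phi$ lies between $(1-\rho)I$ and $CI$.

By affine independence, $\Phi(V\psi)$ has a negative definite Hessian along the face with support $S$. The implicit function theorem gives a smooth stationary point $\psi(Q)$ inside that face. The strict inequalities persist, so this point is optimal, and Taylor's theorem gives $r\asymp o+\|Vh\|^2$. Moving the mass $o$ to a product of $S$ changes $h$ by $2o$ in norm and makes it tangent to the face. Affine independence then gives $\|h\|\le C(\|Vh\|+o)$, which proves (1).

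Finally consider case 3 of Definition 1. Normalizing $V_{B,S}^{-1}\mathbf 1$ and $(V_{B,S}^{\top})^{-1}\mathbf 1$ defines smooth $\psi(Q)$ and $\lambda$, with a common value $z$. All strict inequalities persist, so $z$ is the optimal welfare. Hence
$$z-r\le\lambda\cdot V\psi\le z-co,$$
and $o\le Cr$. For $k\in B$ we have $(Vh)_k\ge-r$, while $\lambda\cdot Vh\le0$. Thus $|(Vh)_k|\le Cr$ on $B$. Inverting $V_{B,S}$ gives $\|h\|\le Cr$, and the Lipschitz property gives the other direction of (1).

These arguments also prove openness and uniqueness. The allocation $\psi(Q)$ depends only on the columns in $S$ and the scales $M_k$, $k\in B$. The scales cancel if $\rho=0$, and $\psi(Q)$ is constant if $|S|=1$. Therefore $\|\psi(Q)-\psi(Q')\|\le C\sum_{i\in J}|q_i-q_i'|$, and (2) follows from (1).

**Sensitive cells.** Let $|S|\ge2$. It suffices to show that $\partial\psi/\partial q_i\ne0$ at $P$ and then shrink $\delta$. Write $q_k$ for row $k$ of $Q$.

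For finite $\rho$ and $a,a'\in S$, the allocation $\psi=\psi(Q)$ satisfies
$$\sum_kM_k^{-\rho}(q_k\cdot\psi)^{\rho-1}(q_{ka}-q_{ka'})=0.$$
If $\partial\psi/\partial q_i=0$, the derivative of the left side in $q_i$ at fixed $\psi$ must vanish. Fix $k$ and choose $a,a'\in S$ with $p_{ka}<p_{ka'}$. For $i=(k,f(k))\in H$, this derivative is
$$\rho M_k^{-\rho-1}(p_k\cdot\psi)^{\rho-1}(p_{ka'}-p_{ka})\ne0.$$
For $i=(k,a)$, it is
$$M_k^{-\rho}(p_k\cdot\psi)^{\rho-2}\big[p_k\cdot\psi+(1-\rho)\psi_a(p_{ka'}-p_{ka})\big]>0.$$

For $\rho=-\infty$, we have $q_k\cdot\psi=zM_k$ on $B$, where $|B|\ge2$. Suppose $\partial\psi/\partial q_i=0$ for a cell in row $k\in B$. Another row of $B$ gives $\partial z/\partial q_i=0$. Row $k$ then gives $z=0$ if $i\in H$, and $\psi_a=0$ if $i=(k,a)$ with $a\in S\setminus\{f(k)\}$. Both are impossible.

**Full measure.** Discard the null set on which a row has two equal entries, and fix the favorite map $f$. We may assume that $f$ is not constant. The scales $M_k$ and the *free entries* $v_{ka}$, $a\ne f(k)$, are smooth coordinates for $P$. Each column of $V$ has a free entry.

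For finite $\rho$, take an optimal allocation with minimal support $S$. Its columns are affinely independent, since otherwise one weight could be removed without changing utilities. If $\rho=1$, then $|S|=1$. Its utility vector $u$ is the unique optimal vector for the problem restricted to $S$, so it depends only on those columns.

Optimality gives $\nabla W_\rho(u)\cdot(v(b)-u)\le0$ for $b\notin S$. The gradient is positive, so equality imposes a nontrivial affine equation on the free entries of column $b$. By Fubini's theorem, this happens on a null set for each of the finitely many pairs $(S,b)$.

For $\rho=-\infty$, take a primal and dual feasible basis of the linear program $\min\{\mathbf 1^\top y:Vy\ge\mathbf 1,\ y\ge0\}$. It provides an invertible $V_{B,S}$ and nonnegative vectors $y,x$, vanishing outside $S,B$, such that
$$V_{B,S}\,y_S=\mathbf 1,\qquad x_B^\top V_{B,S}=\mathbf 1^\top,\qquad Vy\ge\mathbf 1,\qquad x^\top V\le\mathbf 1^\top.$$
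No column of $V_{B,S}$ consists of ones. Otherwise $y$ would be a unit vector, and $Vy\ge\mathbf 1$ would make $f$ constant.

After normalization, $y$ and $x$ satisfy Definition 1 unless a coordinate of $y_S$ or $x_B$ is zero, or an inequality outside $B$ or $S$ is tight. Each such event makes one of the following square matrices singular:

- $V_{B,S\setminus\{a\}}$ or $V_{B\cup\{k\},S}$, with a column of ones appended;
- $V_{B\setminus\{k\},S}$ or $V_{B,S\cup\{a\}}$, with a row of ones appended.

Let $m$ be the order of the matrix, and subtract the appended column or row from the others. The resulting entries $v_{ka}-1$ are distinct variables, apart from at most one zero in each row.

In the first type, each of the $m-1$ columns contains a variable, and any two together have variables in all $m$ rows. In the second type, each of the $m-1$ rows has at least $m-1$ variables. In both types, Hall's theorem gives $m-1$ variables in distinct rows and columns. Their product occurs exactly once in the expansion of the determinant. Each of these finitely many determinants is therefore a nonzero polynomial and vanishes on a null set. □

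### A.2 Proof of Lemma 2

Drop the cell index, and write $x=X_n/n$ for $n\ge1$. The posterior is proportional to the prior times $e^{-n\,\mathrm{kl}(x,q)}$, where the Bernoulli divergence satisfies
$$2(x-q)^2\le\mathrm{kl}(x,q)\le\frac{(x-q)^2}{q(1-q)}.$$

**Item 1.** The posterior mean is within $C(1+|X_n-np|)/(n+1)$ of $p$, and the posterior variance is at most $C/(n+1)$. This proves the first bound. Hoeffding's inequality bounds the moments of $g_n$. Doob's inequality gives $\mathbb E\max_{n\le N}(X_n-np)^2\le N$. Applying it to the blocks $2^jm\le n<2^{j+1}m$ and summing over $j$ proves the last bound.

**Item 2.** Let $\delta'\le\delta/2$ and suppose $|x-p|\le\delta'$. The unnormalized mass of $I^c$ is at most $e^{-n\delta^2/2}$. That of $[p-\delta',p+\delta']$ is at least $ce^{-16n\delta'^2/\eta}$. Fix $\delta'$ with $16\delta'^2/\eta\le\delta^2/4$. Then $\Pi_n(I^c)\le Ce^{-n\delta^2/4}$, and the excluded event has probability at most $2e^{-2n\delta'^2}$.

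**Item 3.** Put $G=g_n\sqrt{n+1}$ and $w=\delta/G$. The log density has derivative $(X_n-ny+O(1))/(y(1-y))$ at $y$. Let $q\in[p,p+\delta]$. On $[q-w,q]\subset I$ we have $X_n-ny\le|X_n-np|+nw\le G$, so this derivative is at most $CG$. The density on that interval is therefore at least $c$ times its value at $q$. The conditional density at $q$ is at most $C/w\le CG$. The case $q<p$ is symmetric.

**Item 4.** Put $\kappa=\delta^2/8$. Suppose $x\ge p+\delta/2$ and $q\in[p+\delta/4,p+\delta/2]$. The difference $\mathrm{kl}(x,p)-\mathrm{kl}(x,q)$ increases with $x$, so it is at least $\mathrm{kl}(q,p)\ge\kappa$. The normalizing constant of the posterior is at most one, and hence
$$\Pi_n(I)\ge c\,e^{n\kappa-n\,\mathrm{kl}(x,p)}.$$
The same bound holds for $x\le p-\delta/2$.

Also, $\Pr(X_n=nx)\le e^{-n\,\mathrm{kl}(x,p)}$ and $\mathrm{kl}(x,p)\le\log(1/\eta)$. With $\gamma=\kappa/\log(1/\eta)$, summing over the possible values of $x$ gives
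$$\mathbb E\big[\Pi_n(I)^{-(1+\gamma)};\ |x-p|\ge\delta/2\big]\le C(n+1)e^{-\gamma\kappa n}.$$
If $n=0$ or $|x-p|<\delta/2$, then $\Pi_n(I)\ge c$. For large $n$ this follows from Chebyshev's inequality. For bounded $n$ it holds because the likelihood is at least $(\eta/2)^n$ on $I$.

Summing over $n$ yields $\mathbb E\sup_n\Pi_n(I)^{-(1+\gamma)}\le C$. Independence across cells gives the bound for $Z$, and Hölder's inequality with Item 1 gives the final claim. □

### A.3 Counting and Testing Tools

Let $\mathcal X$ be the $\sigma$-field of the click table. Let $\mathcal F_t$ be generated by $\mathcal X$ and everything that happened before period $t$. Given $\mathcal F_t$, the two draws are independent with law $\Pi_t$, and cell $(k,a)$ is observed with probability $\pi_k\mathbb E[\psi_{t,a}\mid\mathcal F_t]$. Every floor satisfies $\psi_t\ge\widetilde\psi_t/A$ coordinatewise.

We use the following *waiting rule*. Suppose that, whenever a count equals $n$, it increases with conditional probability at least an $\mathcal X$-measurable $\theta>0$. Then the expected number of periods at level $n$, given $\mathcal X$, is at most $1/\theta$.

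**Mature products.** Let $m=\lceil L\log T\rceil$ for a large constant $L$. A product is *mature* when each of its cells has at least $m$ observations. Let $Y_t$ be the set of immature products at the start of period $t$. Let $E_t$ be the event that $Q_t$ or $Q_t'$ has an entry in a mature column outside its interval $I_i$. Then
$$\mathbb E\Big[\sum_{t\le T}\psi_t(Y_t)\,\Big|\,\mathcal X\Big]\le C\log T,\qquad\sum_{t\le T}\Pr(E_t)\le C.\tag{3}$$
For the first bound, displaying an immature product increases a count below $m$ with probability at least $\min_k\pi_k$, and there are at most $KAm$ such increases. For the second, Lemma 2 gives $\Pr(E_t)\le2\sum_i\sum_{n\ge m}\mathbb E\,\Pi_{i,n}(I_i^c)\le C/T$ when $L$ is large.

Suppose $\mathcal T\subset\{1,\dots,T\}$ satisfies $\{t\in\mathcal T\}\in\mathcal F_t$, and that $t\in\mathcal T$ and $Q_t\in O$ together imply $\widetilde\psi_t(Y_t)\ge c$. Then $\mathbb E[\psi_t(Y_t)\mid\mathcal F_t]\ge c/Z$ on $\mathcal T$, so (3) gives
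$$\mathbb E|\mathcal T|\le C\,\mathbb E[Z]\log T\le C\log T.\tag{4}$$

**Cells in the support.** Let $P$ be regular, with $\delta$ small enough for Lemmas 1 and 2. Put
$$d_i(n)=\int|q-p_i|^s\,d\Pi_{i,n}\le Cg_{i,n}^s(n+1)^{-s/2}.$$
A cell in a column of $S$ is observed with conditional probability at least $c/Z$ in every period. For such a cell, the waiting rule and Lemma 2 give
$$\mathbb E\sum_{t\le T}d_i(N_i(t))\le C\sum_{n<T}\mathbb E[Zd_i(n)]\le C\sum_{n=1}^Tn^{-s/2}.\tag{5}$$

**Posterior spread.** In the same setting, let $i$ be sensitive and $n=N_i(t)$. For every $\phi\in\Delta_A$,
$$\int_O\|\phi-\psi(Q)\|^s\,d\Pi_t(Q)\ge\frac c{Z\,g_{i,n}^s(n+1)^{s/2}}.\tag{6}$$
Indeed, $\Pi_t(\cdot\mid O)$ is a product measure. Fix all coordinates except $q_i$. By sensitivity, the set of $q_i\in I_i$ with $\|\phi-\psi(Q)\|\le x$ has length at most $Cx$. By Item 3 of Lemma 2, its conditional probability is at most $1/2$ when $x$ is a small constant times $1/(g_{i,n}\sqrt{n+1})$. Together with $\Pi_t(O)\ge1/Z$, this proves (6).

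**Testing.** Consider any policy, and write $r_t(Q)=\mathbb E_Qr(\psi_t;Q)$. Suppose $Q$ and $Q'$ differ only in column $b$, and $r(\psi;Q)+r(\psi;Q')\ge\sigma$ for every $\psi$. Then
$$r_t(Q)+r_t(Q')\ge\frac\sigma2\exp\Big(-\mathbb E_Q[N_b(t)]\sum_k\pi_k\,\mathrm{kl}(q_{kb},q'_{kb})\Big).\tag{7}$$
To see this, let $\nu,\nu'$ be the two laws of the observed history and $\psi_t$. The left side is at least $\sigma\int\min(d\nu,d\nu')$. The Bretagnolle–Huber inequality states that this integral is at least $\frac12e^{-\mathrm{KL}(\nu,\nu')}$, and the chain rule gives the displayed divergence (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1).

### A.4 Proof of Theorem 1

Take $\delta=\eta/2$ and $I^+=[1-\eta/3,1-\eta/4]$, which lies above every $I_i$. Any $n$ observations have likelihood at least $(\eta/4)^n$ on $I^+$, so $\Pi_{i,n}(I^+)\ge c(\eta/4)^n$.

Suppose all draws for product $a$ lie in $I^+$ and all other draws lie in their intervals $I_i$. Then $a$ is every segment's unique sampled favorite, and $\widetilde\psi_{t,a}=1$. Thus
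$$\Pr(a_t=a\mid\mathcal F_t)\ge cZ^{-1}(\eta/4)^{N_a(t)}.$$
By the waiting rule and $\mathbb EZ\le C$, the expected time of the $n$th display of $a$ is at most $C(4/\eta)^n$. All these times are almost surely finite. The segments at successive displays are independent with law $\pi$, because the policy does not use the current segment. Hence $N_i(t)\to\infty$ almost surely.

Let $t$ be large and $n=\lfloor\log t/(2\log(4/\eta))\rfloor$. Markov's inequality gives $\Pr(N_a(t)<n)\le Ct^{-1/2}$. By Hoeffding's inequality, the first $n$ displays include at least $\pi_kn/2$ arrivals from segment $k$, except with probability $e^{-cn}$. A union bound proves the estimate for the counts. Lemma 2 then gives
$$\mathbb E\|Q_t-P\|_\infty\le Ct^{-c}+C\sum_i\mathbb E\sup_{n\ge c\log t}\frac{g_{i,n}}{\sqrt{n+1}}\le\frac C{\sqrt{\log t}}.$$
Bounded values of $t$ are absorbed into $C$.

Put $x=\|Q_t-P\|_\infty/\eta$. If $x<1$, the entries of $V(Q_t)$ and $V(P)$ agree within a factor $(1+x)/(1-x)$. Since $W_\rho$ is monotone and homogeneous,
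$$r(\widetilde\psi_t;P)\le1-\Big(\frac{1-x}{1+x}\Big)^2\le4x.$$
The bound $r\le4x$ is trivial for $x\ge1$. Taking expectations and summing proves the regret bounds. By compactness, $r(\cdot;P)$ is bounded away from zero outside any neighborhood of the optimal set, which gives convergence of the weights. □

### A.5 A Family of Hard Instances

For $A\ge3$, let $F=\{3,\dots,A\}$ and define $P^\circ$ as follows.

| | Product 1 | Product 2 | Each $a\in F$ |
|---|---|---|---|
| Segment 1 | 0.8 | 0.4 | 0.9 |
| Segment 2 | 0.5 | 0.9 | 0.1 |
| Each segment $k\ge3$ | 0.9 | 0.9 | 0.1 |

Call a column of a matrix $Q$ *accurate* if its entries are within $0.01$ of those of $P^\circ$. Let $\psi$ be optimal for $Q$, and let $\iota$ be its total weight on inaccurate columns. We claim that
$$\psi(F)\le13\,\iota\tag{8}$$
if $\rho=1$ and column 1 or 2 is accurate, or if $\rho=-\infty$ and both are accurate.

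*Utilitarian case.* Let $a\in F$ be accurate, so that $M_1\ge0.89$. The sum of scaled utilities of an accurate product 1 exceeds that of $a$ by at least $0.38-0.12/0.89$. For an accurate product 2, the excess is at least $0.78-0.52/0.89$. Both exceed $0.19$, so $\psi_a=0$.

*Egalitarian case.* Here $M_1\in[0.79,1]$ and $M_2\in[0.89,1]$. Product 1 gives segment 1 a higher utility than segment 2, and product 2 does the reverse. A strict mixture of the two therefore gives both segments a common utility $z$.

Put $w_1=q_{22}-q_{21}$ and $w_2=q_{11}-q_{12}$, both in $[0.38,0.42]$. The score $w_1q_{1a}+w_2q_{2a}$ has the same value $\zeta$ for $a=1,2$. Hence
$$z=\frac\zeta{w_1M_1+w_2M_2}\le\frac{0.42\times1.32}{0.38\times1.68}<0.89.$$
The other segments receive at least $0.89$ from the mixture, so optimal welfare is at least $z$. The average score under $\psi$ is consequently at least $\zeta$. Every column scores at most one, and an accurate $a\in F$ scores at most
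$$\zeta-0.38^2+0.42\times0.12<\zeta-0.09.$$
The weight on accurate products in $F$ is thus at most $\iota/0.09$, which proves (8).

When all columns are accurate and favorites are unique, this calculation also verifies Definition 1 for $\rho=-\infty$, with $S=B=\{1,2\}$ and $\lambda\propto(w_1M_1,w_2M_2,0,\dots,0)$. Invertibility follows from $q_{11}q_{22}>q_{12}q_{21}$. Segment 1 has a hidden favorite.

**Two nearby instances.** For $0<\Delta\le0.005$, obtain $Q^0$ from $P^\circ$ by lowering the entries $(1,a)$, $a\in F$, to $0.9-\Delta$. For $b\in F$, obtain $Q^b$ from $Q^0$ by raising entry $(1,b)$ to $0.9+\Delta$. Let $\bar r=Kr$ for $\rho=1$ and $\bar r=r$ for $\rho=-\infty$. For every $\psi$,
$$\bar r(\psi;Q^0)\ge0.16\,\psi(F),\qquad\bar r(\psi;Q^0)+\bar r(\psi;Q^b)\ge0.4\Delta.\tag{9}$$

For $\rho=1$, the utility sum of product 1 minus that of product 2 is $0.4/M_1-0.4/0.9$. This is at least $0.4\Delta$ under $Q^0$ and at most $-0.4\Delta$ under $Q^b$. Products in $F$ lose at least $0.19$ under both matrices, and (9) follows by linearity.

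For $\rho=-\infty$, the optimal values are $z^0=1.3/(1.8-\Delta)$ and $z^b=1.3/(1.8+\Delta)$. Put $y=Q^b\psi$. Then $y_1+y_2\le1.3-0.29\psi(F)$ and $Q^0\psi\le y$. The first bound follows from $r(\psi;Q^0)\ge z^0-(y_1+y_2)/(1.8-\Delta)$. The second follows from
$$0.9\,r(\psi;Q^0)+(0.9+\Delta)\,r(\psi;Q^b)\ge0.9z^0-y_2+(0.9+\Delta)z^b-y_1\ge0.7\Delta.$$

### A.6 Proof of Theorem 2

For Items 1 and 2, let $\|P-P^\circ\|_\infty\le0.005$, and consider a deterministic floor, possibly zero. For $\rho=1$, take $\delta=0.005$ and let $\mathcal T$ be the periods in which products 1 and 2 are both immature. For $\rho=-\infty$, assume unique favorites, take $\delta\le0.005$ as in Lemma 1, and let $\mathcal T$ be the periods in which at least one of the two is immature. By Section A.5 and Lemma 1, (4) applies in both cases.

Outside $\mathcal T$ and $E_t$, every inaccurate column is immature and (8) applies. Thus $\psi_t(F)\le13\psi_t(Y_t)+\varepsilon_t$. By (3) and (4),
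$$\mathbb E\sum_{t\le T}\psi_t(F)\le C\log T+\sum_{t\le T}\varepsilon_t.\tag{10}$$
For $\rho=1$, the constant is uniform over these $P$.

**Item 1.** The matrices with $\|P-P^\circ\|_\infty<0.005$ and unique favorites form a nonempty open set. Fix one, and let $i=(1,f(1))\in H$. Put $n_T=\lceil C_1(\log T+\sum_{t\le T}\varepsilon_t)\rceil$. For large $C_1$ and every $t\le T$, each of the events
$$N_i(t)\le n_T,\qquad Z\le C_1,\qquad\max_{n\le n_T}g_{i,n}\sqrt{n+1}\le C_1\sqrt{n_T}$$
has probability at least $3/4$. The first two claims follow from Markov's inequality with (10) and Lemma 2, and the third from Doob's inequality.

The intersection lies in $\mathcal F_t$ and has probability at least $1/4$. On it, (1) and (6) with $\phi=\psi(P)$ give $\mathbb E[r(\widetilde\psi_t;P)\mid\mathcal F_t]\ge c/\sqrt{n_T}$. The floor changes each utility by at most $\varepsilon_t$, so
$$R_T(P)\ge\frac{cT}{\sqrt{n_T}}-\sum_{t\le T}\varepsilon_t.$$
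Taking $\varepsilon_t=0$ and $\varepsilon_t=t^{-1/2}$ gives the two lower bounds. Theorem 1 gives the upper bound.

**Item 2.** Apply (7) to $Q^0$ and $Q^3$, using (9) and (10). Summing over $t$ gives
$$R_T(Q^0)+R_T(Q^3)\ge c\Delta\,T^{1-C\Delta^2},$$
with constants independent of $\Delta$. The choice $\Delta=0.005/\sqrt{\log T}$ matches Theorem 1. A fixed $\Delta$ with $C\Delta^2<1-\beta$ proves the second claim for one of the two matrices.

**Item 3.** Let $P$ be regular and $\rho=0$. By (3) and (4), the periods in which $E_t$ occurs or a product of $S$ is immature contribute $O(\log T)$.

In any other period, replace the immature columns of $Q_t$ by those of $P$ to obtain $\widehat Q\in O$. Put $\iota=\psi_t(Y_t)$, so that $Q_t\psi_t\le(1+C\iota)\widehat Q\psi_t$ coordinatewise. Row scaling does not change the maximizers of $W_0$. Hence
$$(1+C\iota)W_0(\widehat Q\psi_t)\ge W_0(Q_t\psi_t)\ge W_0(Q_t\psi(\widehat Q))=W_0(\widehat Q\psi(\widehat Q)),$$
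and $r(\psi_t;\widehat Q)\le C\iota$. Since $H=\emptyset$, the matrices $Q_t$ and $\widehat Q$ agree on $J$. By (2),
$$r(\psi_t;P)\le C\psi_t(Y_t)+C\sum_{i\in J}(q_{i,t}-p_i)^2.$$
The expected sum is $O(\log T)$ by (3) and (5). □

### A.7 Proof of Theorem 3

Fix $\delta$ small enough for Lemmas 1 and 2, and put $D_t=\sum_{i\in J}d_i(N_i(t))$.

**Step 1: Estimation error.** Let $i\in H$ and $n=N_i(t)$. Condition on $Q_t$, and apply (1) and (6) with $\phi=\widetilde\psi_t$ to the independent draw $Q_t'$. This gives
$$\mathbb E[\varepsilon_t\mid\mathcal F_t]\ge\frac c{Z\,g_{i,n}^s(n+1)^{s/2}}.$$
Cell $i$ is observed with conditional probability at least $c\,\mathbb E[\varepsilon_t\mid\mathcal F_t]$. By the waiting rule, the expected time at level $n$, given $\mathcal X$, is at most $CZg_{i,n}^s(n+1)^{s/2}$. Each level therefore contributes at most $C\,\mathbb E[Zg_{i,n}^{2s}]\le C$ to $\mathbb E\sum_td_i(N_i(t))$.

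With $n_*=\lceil T^{2/(s+2)}\rceil$, Item 1 of Lemma 2 yields
$$\mathbb E\sum_{t\le T}d_i(N_i(t))\le Cn_*+T\,\mathbb E\sup_{n\ge n_*}d_i(n)\le Cn_*+CTn_*^{-s/2}\le CT^{2/(s+2)}.$$
The other cells of $J$ obey (5), and $J$ is empty if $|S|=1$. In every case of Table 1,
$$\mathbb E\sum_{t\le T}D_t\le C\Lambda_P(T).\tag{11}$$

**Step 2: Periods with an immature product.** In every period, concavity gives $r(\psi_t;P)\le r(\widetilde\psi_t;P)+\varepsilon_t$. Apply (2) with $\psi=\widetilde\psi_t$ and $Q=P$, and average over $Q'\sim\Pi_t(\cdot\mid O)$. Conditioning on $I_i$ cannot increase the mean of $|q_i'-p_i|^s$, so
$$r(\widetilde\psi_t;P)\le CZ\,\mathbb E[\varepsilon_t\mid\mathcal F_t,Q_t]+CD_t.$$
If $Y_t\ne\emptyset$, then $\varepsilon_t\le A\psi_t(Y_t)$. Since $Z\ge1$ is $\mathcal X$-measurable, (3) bounds the expected regret of these periods by
$$C\,\mathbb E[Z]\log T+C\,\mathbb E\sum_{t\le T}D_t.$$

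**Step 3: Remaining periods.** If $Y_t=\emptyset$ and $E_t$ does not occur, both draws lie in $O$. Since $r(\widetilde\psi_t;Q_t)=0$, two applications of (2) give
$$r(\widetilde\psi_t;P)+\varepsilon_t\le C\sum_{i\in J}\big(|q_{i,t}-p_i|^s+|q'_{i,t}-p_i|^s\big).$$
The right side has conditional mean at most $CD_t$. The events $E_t$ contribute at most $C$ in total by (3).

Adding Steps 2 and 3 and applying (11) proves the theorem. □

### A.8 Proof of Theorem 4

**Item 1.** We average a two-point bound, in the spirit of Le Cam's (1953) result that superefficiency is confined to null sets.

Let $O$ be as in Lemma 1. Choose a sensitive cell $i=(k,b)$, taking $i\in H$ if $H\ne\emptyset$, and let $e_i$ be the corresponding unit matrix. Let $\mathcal D\subset O$ have Lebesgue measure $|\mathcal D|>0$. By continuity of translation in $L^1$, the set $\mathcal D_\Delta=\mathcal D\cap(\mathcal D-\Delta e_i)$ has measure at least $|\mathcal D|/2$ for small $\Delta$.

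For $Q\in\mathcal D_\Delta$ and $Q'=Q+\Delta e_i$, sensitivity gives $\|\psi(Q)-\psi(Q')\|\ge c\Delta$. By (1) and (7),
$$r_t(Q)+r_t(Q')\ge c\Delta^s\exp\big(-C\Delta^2\,\mathbb E_QN_b(t)\big).$$

If $H=\emptyset$, take $\Delta=t^{-1/2}$ and use $N_b(t)\le t$. Integrating over $\mathcal D_\Delta$ gives $\int_{\mathcal D}r_t(Q)\,dQ\ge c|\mathcal D|t^{-s/2}$ for all large $t$. We sum this over $t$.

If $H\ne\emptyset$, take $\Delta=T^{-1/(s+2)}$, so that $\Delta^{-2}=T\Delta^s=\Lambda_P(T)$. Since $b\notin S$, (1) gives $\mathbb E_QN_b(t)\le CR_T(Q)$ for $t\le T$. Either $R_T(Q)\ge\Delta^{-2}$, or the exponential factor is bounded below. In both cases $R_T(Q)+R_T(Q')\ge c\Lambda_P(T)$. We integrate this over $\mathcal D_\Delta$.

Thus, whether or not $H$ is empty,
$$\int_{\mathcal D}R_T(Q)\,dQ\ge c|\mathcal D|\Lambda_P(T)\qquad\text{for all large }T.\tag{12}$$
Taking $\mathcal D$ to be a box inside $O\cap\mathcal N$ proves the first claim. Suppose $R_T(Q)/\Lambda_P(T)\to0$ on a subset of $O$ of positive measure. By Egorov's theorem, convergence is uniform on a further subset of positive measure, contradicting (12). Countably many such boxes cover the regular matrices with $|S|\ge2$, which proves the second claim.

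**Item 2.** We use the change of measure argument of Lai and Robbins (1985). Call a matrix *good* if its regret is $O(T^\beta)$ for some $\beta<1$. By Fubini's theorem, almost every $P$ is good and remains good under almost every replacement of any one column.

Take such a regular $P$ with $|S|=1$, and choose $b\notin S$. Replace column $b$ to obtain a good $Q$ in which $b$ is every segment's unique favorite. By (1), $r(\psi;P)\ge c\psi_b$ and $r(\psi;Q)\ge c(1-\psi_b)$. Hence (7) gives
$$R_T(P)+R_T(Q)\ge cTe^{-CR_T(P)}.$$
The left side is $O(T^\beta)$ for some $\beta<1$. Taking logarithms gives $\liminf_TR_T(P)/\log T>0$. □

### A.9 Proof of Proposition 1

All constants in this proof are absolute.

**Item 1.** Write $M_k=M_k(P)$ and $\xi_t=\max_{k,a}|q_{ka,t}-p_{ka}|/M_k$. As in RLL's Lemma 2,
$$\Big|\frac{q_{ka,t}}{M_k(Q_t)}-\frac{p_{ka}}{M_k}\Big|\le\frac{|q_{ka,t}-p_{ka}|+|M_k(Q_t)-M_k|}{M_k}\le2\xi_t.$$
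Both welfare functions are 1-Lipschitz in the supremum norm, so $r(\widetilde\psi_t;P)\le4\min\{1,\xi_t\}$.

Fix $t$ with $\varepsilon_t<1$, a cell $i=(k,a)$, and $x\in(0,1]$. Put $n_k=\pi_kt\varepsilon_t/(4A)$, so that $n_kM_k\ge\ell/(4\varepsilon_t^2)$. The count $N_i(t)$ stochastically dominates a binomial variable with mean at least $2n_k$. Therefore $\Pr(N_i(t)<n_k)\le e^{-n_k/4}$.

A Bernoulli$(y)$ variable $X$ satisfies $\mathbb Ee^{\theta(X-y)}\le e^{y\theta^2}$ for $|\theta|\le1$. Ville's inequality for the resulting exponential supermartingales, with $\theta=\pm x/4$, gives
$$\Pr\big(|X_{i,n}-np_i|>nxM_k/2\text{ for some }n\ge n_k\big)\le2e^{-n_kM_kx^2/16}.$$

Suppose neither exceptional event occurs, and let $n=N_i(t)$. Under a uniform prior,
$$\Pi_{i,n}((y,1))=\Pr\big(\mathrm{Bin}(n+1,y)\le X_{i,n}\big),$$
with $X_{i,n}$ held fixed. For $y=p_i\pm xM_k$ in $(0,1)$, each posterior tail thus requires a binomial deviation of at least $(n+1)xM_k/2$. Since $y\le2M_k$, the choice $\theta=\pm x/8$ bounds each tail by $e^{-nM_kx^2/32}$.

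Combining these estimates over all cells gives
$$\Pr(\xi_t>x)\le5\exp\Big(\ell-\frac{\ell x^2}{128\varepsilon_t^2}\Big).$$
Since $\ell\ge1$, integration yields $\mathbb E\min\{1,\xi_t\}\le C\varepsilon_t$. Thus $\mathbb E\,r(\psi_t;P)\le C\varepsilon_t$, which also holds when $\varepsilon_t=1$. Summing over $t$ proves Item 1.

**Item 2.** Take $\Delta=0.005(A/(\mu T))^{1/3}$. Multiply the first row of $Q^0$ and of each $Q^b$ by $\mu/(0.8\pi_1)\le0.625$. The new matrices belong to $\mathcal P_\mu$. Their scaled utilities are unchanged, so (9) still holds. The divergence per display of $b$ in (7) is at most $C\mu\Delta^2$.

Let $\bar R_T$ be the regret measured with $\bar r$, and put $\tau=(A/\mu)^{1/3}T^{2/3}$. If $\bar R_T(Q^0)\ge\tau$, the claim holds. Otherwise (9) gives some $b\in F$ with $\mathbb E_{Q^0}N_b(T)\le C\tau/A$. The divergence in (7) is then at most $C\mu\Delta^2\tau/A\le C$, and
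$$\bar R_T(Q^0)+\bar R_T(Q^b)\ge cT\Delta\ge c\tau.$$
Since $\bar R_T=R_T$ for $\rho=-\infty$ and $\bar R_T=KR_T$ for $\rho=1$, both lower bounds follow. □
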